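# When Is Ridge the Optimal Regularizer for Performative Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed model influences the labels on which it is retrained, regularization shapes future data as well as the current fit. Recent work tunes the ridge penalty for this loop in high-dimensional regression and finds that feedback can lower the risk. We ask what the best regularizer of any kind can achieve, and optimize over all maps from a batch of data to a model. Under a Gaussian prior, we prove that generalized ridge is asymptotically optimal whenever a signal-to-noise ratio $\rho$ of the feedback is at most $1/6$. Stronger feedback can break this optimality: for isotropic data in the high-noise limit, the transition is exactly at $\rho=1/2$. The reason is that a quantized model can be recovered without error from the labels it induces, so the population acts as a memory. For general covariances and responses, we show that the least risk of a model reproduced by retraining is the value of an explicit convex program. With $n<p$ samples and response $bI$, the optimal risk over all regularizers decays as $b^{-2n/p}$, with an explicit constant, whereas no rule linear in the labels goes below $1-n/p$.

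## 1 Introduction

Predictions that guide decisions change the outcomes they predict. The usual response is to collect new data, retrain and deploy again (Perdomo et al., 2020). If each model is fitted from scratch on the latest batch, regularization is the learner's main tool for controlling this loop.

Cyffers, Mirrokni and Mondelli (2026) studied this tool in linear regression with $p$ features and $n\propto p$ samples per round. They computed the optimal ridge penalty to first order in the performative effect, and found that self-reinforcing feedback can reduce the optimally tuned risk. Their experiments cover Lasso, elastic net and dropout, and they ask about other forms of regularization, such as early stopping and pruning.

This leaves open which form of regularization is best, and how much feedback can help. Without feedback, ridge is the posterior mean under a Gaussian prior, so nothing beats it. With feedback, this argument fails. Each batch carries a trace of the previous model, and the training rule determines how useful that trace is. A rule may therefore give up some accuracy now to leave a more legible trace for the next round.

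We optimize over all retraining rules, with no assumption of convexity, continuity or time invariance. Our contributions are the following.

1. Under weak feedback, a generalized ridge rule attains the optimal long-run risk, and every rule that stays away from it is strictly worse (Theorem 4.1). This holds for general covariances and response matrices, with no expansion in the performative effect.
2. At any feedback strength, we determine the optimal risk among rules whose consecutive models nearly coincide (Theorem 5.1). It is the value of a convex program, and it is achieved by a ridge penalty with many centers.
3. For isotropic data, we bound the optimal risk over all rules from both sides (Theorem 5.2). The bounds match as the risk vanishes and as the noise grows. They give a sharp threshold for the optimality of ridge at high noise, and show that linear rules can lose an unbounded factor for every positive response coefficient (Corollary 5.3).

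## 2 Related work

**Performative learning.** Perdomo et al. (2020) introduced performative stability and proved that retraining converges under weak feedback. Miller et al. (2021) optimize the deployed risk by modeling the response, and Bechavod et al. (2021) show that strategic responses can help a learner. Cyffers et al. (2024) interpret performative optima through regularization. Hardt (2026) shows that regularized population retraining finds the direction of the model-independent signal under arbitrarily strong feedback. Farina and Perdomo (2026) obtain stable mixtures of models from online algorithms, and Rodemann et al. (2026) prove generalization bounds. The closest work is Cyffers et al. (2026), whose model and risk we adopt. To our knowledge, none of these works bounds the risk of all regularizers from below in the proportional regime.

**High-dimensional ridge regression.** The risk and optimal tuning of ridge are well understood without feedback (Dobriban and Wager, 2018; Wu and Xu, 2020; Hastie et al., 2022). Garg et al. (2025) analyze ridge iterated on mixtures of real and synthetic labels. We use the distributional characterization of Han and Xu (2023).

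**Coding and decentralized control.** That quantization can beat linear strategies in Gaussian problems goes back to Witsenhausen (1968); see also Mitter and Sahai (1999) and Grover et al. (2013). One round of our model resembles Gaussian state amplification (Sutivong et al., 2005; Tian et al., 2015). Lipsa and Martins (2011) and Polyanskiy and Wu (2016) study chains of memoryless controllers in which the source enters once. In our setting it enters at every round, through a new random design. Our construction borrows from hybrid coding (Minero et al., 2015) and the likelihood encoder (Song et al., 2016). The resulting penalty is a vector analogue of soft weight sharing (Nowlan and Hinton, 1992).

## 3 Preliminaries and problem setup

We write $\|\cdot\|$ for Euclidean and operator norms. For a random vector $Z$, we set $|Z|=(\mathbb E\|Z\|^2/p)^{1/2}$. Logarithms are natural.

**Assumption 3.1 (Performative regression).** Let $\theta^*=Gs$, where $s\sim N(0,I_p)$, $G=\Gamma^{1/2}$ and $0\preceq\Gamma\preceq I$. Starting from $\theta_0=0$, round $k$ produces
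$$y_k=X_k(\theta^*+D\theta_{k-1})+\sigma w_k .$$
The matrix $X_k\in\mathbb R^{n\times p}$ has i.i.d. $N(0,1/p)$ entries, $w_k\sim N(0,I_n)$, and $s$ and all the $X_k,w_k$ are independent. The response $D$ is any matrix with $\|D\|\le M$.

We let $p\to\infty$ with $\alpha=n/p$, $\sigma>0$ and $M$ fixed. Constants $c,C$ and terms $o(1)$ may depend on these three numbers. We set
$$\nu=\sqrt\alpha/\sigma,\qquad \rho=\nu\|D\|.$$

Up to scaling, this is the model of Cyffers et al. (2026) with a Gaussian prior. A singular $\Gamma$ allows spurious features. A feature covariance $\Sigma\succ0$ is removed by the change of variables $\theta\mapsto\Sigma^{1/2}\theta$, which replaces $(D,\Gamma)$ by $(\Sigma^{1/2}D\Sigma^{-1/2},\Sigma^{1/2}\Gamma\Sigma^{1/2})$.

A *retraining rule* is a sequence of measurable maps
$$\theta_k=f_k(X_k,y_k,\omega),$$
where $\omega$ is an independent random seed shared across rounds. The rule may depend on $(\Gamma,D,\sigma)$, but it sees neither earlier batches nor earlier models. Every way of regularizing a fit to the current batch is such a rule.

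A rule is *linear* if each $f_k$ is linear in $y_k$. Examples are ridge, principal component regression, and gradient descent from zero with early stopping or dropout, all with preset hyperparameters.

As in Cyffers et al. (2026), we evaluate on the distribution without feedback, where the excess risk is $|\theta_k-\theta^*|^2$. The long-run risk is
$$\mathcal R(f)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T|\theta_k-\theta^*|^2 .$$
We write $\mathcal R_{\rm all}$ and $\mathcal R_{\rm lin}$ for its infima over all rules and over linear rules.

Evaluation on the induced distribution is also covered when $I-D$ has a bounded inverse. Indeed, $\theta-(\theta^*+D\theta)=\theta'-\theta^*$ for $\theta'=(I-D)\theta$, and the response to $\theta'$ is $D(I-D)^{-1}$.

## 4 Analysis in the weak-feedback setting

Consider generalized ridge rules
$$f_{\rm ridge}(X,y)=HX^\top(XVX^\top+\sigma^2I)^{-1}y, \tag{1}$$
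with deterministic $H$ and $V\succeq0$. For $V\succ0$, this rule minimizes $\|y-Xv\|^2+\sigma^2v^\top V^{-1}v$ and multiplies the result by $HV^{-1}$.

**Theorem 4.1 (Optimality of ridge – weak feedback).** Suppose that either

- (i) $\rho\le1/6$, or
- (ii) $\rho\le\rho_0<1/2$ and $\sigma\ge\sigma_0$, for a suitable $\sigma_0=\sigma_0(\alpha,\rho_0)$.

Then there is a rule of the form (1) such that every retraining rule $f$ of finite risk satisfies
$$\mathcal R(f)\ \ge\ \mathcal R(f_{\rm ridge})+c\,\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\big|\theta_k-f_{\rm ridge}(X_k,y_k)\big|^2-o(1).$$
Here $(\theta_k,y_k)$ are generated by $f$. The constant $c>0$ and the term $o(1)$ do not depend on $f$, although in case (ii) they may depend on $\rho_0$. If $\Gamma=I$ and $D=bI$, then $f_{\rm ridge}$ is a scalar multiple of ordinary ridge regression.

In particular, $\mathcal R_{\rm all}=\mathcal R(f_{\rm ridge})-o(1)$. Lasso, pruning or early stopping can match this value only by producing essentially the same models. The risk of a linear rule depends on the prior only through $\Gamma$, so $f_{\rm ridge}$ is also asymptotically minimax over centered priors with covariance $\Gamma$.

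The proof is in Appendix A. A deviation from ridge has a quadratic cost. It can pay off only if the posterior is non-Gaussian, which in turn requires earlier deviations. Under weak feedback, those cost more than they return.

**Corollary 4.2 (Ignoring the response).** If $\rho\le 1/6$, the rule $f_0$ given by (1) with $H=V=\Gamma$ satisfies $\mathcal R(f_0)\le\mathcal R_{\rm all}+C\|D\|^2+o(1)$.

For $\Gamma=I$, the rule $f_0$ is ordinary ridge. In that case a first-order expansion of the optimally tuned ridge risk, of the kind derived by Cyffers et al. (2026), also describes the best regularizer of any form.

## 5 Analysis at arbitrary feedback strength

**Optimal risk of stable retraining.** In the proportional regime, sampling noise keeps the ridge iterates moving even after their risk has converged. We measure this by the *churn* $|\theta_{k+1}-\theta_k|^2$. Small churn is a finite-sample form of performative stability, and we now find the best risk compatible with it.

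Call a triple of $p\times p$ matrices $z=(K,L,Q)$ *admissible* if
$$K\succ0,\qquad \Omega=\begin{bmatrix}I-K&L^\top\\ L&Q\end{bmatrix}\succeq0 .$$
It describes Gaussian vectors $(m,u)\sim N(0,\Omega)$ and $s=m+e$, with $e\sim N(0,K)$ independent of $(m,u)$. The vector $u$ plays the role of the deployed model. Its risk and the covariance of $\theta^*+Du$ are
$$\ell(z)=\tfrac1p\operatorname{Tr}(Q-2LG+\Gamma),\qquad V(z)=\Gamma+DLG+GL^\top D^\top+DQD^\top .$$
With $\Psi(V)=\frac1p\mathbb E\log\det(I+XVX^\top/\sigma^2)$, define
$$\mathcal S(z)=\Psi(V(z))-\Psi(GKG)+\tfrac1p\log\det K,$$
$$\mathcal R_{\rm st}=\inf\{\ell(z):z\text{ admissible},\ \mathcal S(z)\ge0\}. \tag{2}$$
This is a convex program (Lemma B.1).

**Theorem 5.1 (Optimal risk – stable retraining).** Assume $\|D\|_F^2\ge p/M$.

- (i) For all large $p$, every retraining rule satisfies, at every round,
$$|\theta_k-\theta^*|^2\ \ge\ \mathcal R_{\rm st}-C\,|\theta_{k+1}-\theta_k|^{2/3}.$$
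- (ii) For every $\delta\in(0,1)$ there are $p_0,k_0$, depending only on $(\delta,\alpha,\sigma,M)$, with the following property. For $p\ge p_0$, there is a single randomized map whose repeated use gives, for all $k\ge k_0$,
$$|\theta_k-\theta^*|^2\le\mathcal R_{\rm st}+\delta,\qquad |\theta_{k+1}-\theta_k|^2\le\delta,\qquad \mathbb P(\theta_{k+1}\ne\theta_k)\le\delta .$$

The constraint in (2) says that the information the model holds about $\theta^*$ cannot exceed the information that one batch holds about the model. Feedback is essential here. When $D=0$, no rule with vanishing churn improves on the zero model (Remark B.2).

In its steady state, the rule in (ii) uses a finite list of pairs $(m_j,u_j)$. It solves
$$\min_{j,\,e}\ \|y-X(Gm_j+Du_j+Ge)\|^2+\sigma^2e^\top K^{-1}e \tag{3}$$
and deploys $u_j$ for the minimizing index. This is a ridge penalty toward the nearest of many centers. With high probability, it returns exactly the model that generated the batch. A start-up phase and rare restarts bring the loop to a good center. The proof is in Appendix B.

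**Optimal risk over all rules.** Let $\Gamma=I$ and $D=bI$ with $b>0$. The limit of $\Psi(x\sigma^2I)$ is (Verdú and Shamai, 1999)
$$\psi(x)=\alpha\log(1+xm_x)-\log m_x+m_x-1,\qquad \frac1{m_x}=1+\frac{\alpha x}{1+xm_x},\quad m_x\in(0,1].$$
For $\Delta\in(0,1]$ and $\gamma\in\mathbb R$, put
$$r=\Delta+(1-\gamma)^2(1-\Delta),\qquad P=\Delta+(1+b\gamma)^2(1-\Delta),$$
and define
$$R^+=\inf\Big\{r:\log\tfrac1\Delta\le\psi\big(\tfrac P{\sigma^2}\big)-\psi\big(\tfrac\Delta{\sigma^2}\big)\Big\},\qquad R^-=\inf\Big\{r:\log\tfrac1\Delta\le\psi\big(\tfrac P{\sigma^2}\big)\Big\}.$$

**Theorem 5.2 (Optimal risk – isotropic data).** We have $\mathcal R_{\rm st}\to R^+$ and
$$R^--o(1)\le\mathcal R_{\rm all}\le R^++o(1).$$
If $(1+\nu^2)R^-<1/4$, then $R^+\le R^-\big(1+4(1+\nu^2)R^-\big)$. Linear rules satisfy
$$\mathcal R_{\rm lin}\ge\max\{1-\alpha,\ 1-(1+4\rho^2)(2\nu+\nu^2)\}. \tag{4}$$

Thus stability costs almost nothing once the optimal risk is small. In the next statement, $p\to\infty$ is taken first, and $\mathcal R_{\rm all},\mathcal R_{\rm lin}$ denote any limit points.

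**Corollary 5.3 (Separation and sharp threshold).**

- (a) *Strong feedback.* Fix $\alpha<1$ and $\sigma$. Then $\mathcal R_{\rm lin}\ge1-\alpha$ for all $b$, whereas
$$\mathcal R_{\rm all}\sim e^{\alpha}(1-\alpha)^{1-\alpha}(\sigma/b)^{2\alpha}\qquad(b\to\infty).$$
- (b) *Any positive feedback.* Fix $b>0$, and let $\alpha<1$ satisfy $(1+b)^{\alpha/(1-\alpha)}\ge2$. For all sufficiently small $\sigma$,
$$\mathcal R_{\rm all}\le(1+b)^{-\alpha/(1-\alpha)}.$$
Hence $\mathcal R_{\rm lin}/\mathcal R_{\rm all}$ is unbounded over $(\alpha,\sigma)$, for every $b>0$.
- (c) *High noise.* Fix $\alpha$ and $\rho=b\sqrt\alpha/\sigma$, and let $\sigma\to\infty$. Then $\mathcal R_{\rm lin}\to1$ and
$$\mathcal R_{\rm all}\to\min_{q\ge0}\Big\{1+q-2\sqrt{q\big(1-e^{-\psi(\rho^2q/\alpha)}\big)}\Big\}.$$
This limit is smaller than $1$ if and only if $\rho>1/2$.

Theorem 4.1(ii) and part (c) locate the transition. At sufficiently high noise, rescaled ridge is optimal among all rules if $\rho<1/2$, and every linear rule is strictly suboptimal if $\rho>1/2$. In particular, the universal constant $1/6$ cannot be raised above $1/2$. Theorem 5.2 and Corollary 5.3 are proved in Appendix C.

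## 6 Numerical example

The separation appears at moderate parameters. Take $p/n=1.1$ and $\sigma=0.2$, the values in Figure 3(a) of Cyffers et al. (2026), with $\Gamma=I$ and $b=0.9$. At $(\Delta,\gamma)=(0.07,1)$,
$$\psi(P/\sigma^2)-\psi(\Delta/\sigma^2)\approx3.437-0.761>2.660>\log(1/\Delta).$$
Hence $R^+\le0.07$, while every linear rule has risk at least $1/11>0.09$.

## 7 Conclusions

The best form of regularization depends on the strength of the feedback. Under weak feedback, generalized ridge is optimal. Under stronger feedback, quantization can preserve information from earlier rounds, and the gain over linear rules can be arbitrarily large. For stable retraining, we obtain the exact optimum at every strength.

The results have limits. At intermediate strengths we only bracket $\mathcal R_{\rm all}$, and we locate the transition exactly only at high noise. The optimal rules use $D$, although the lower bounds also apply to learners who do not know it. Finally, rule (3) searches an exponentially long list, and its start-up phase deploys models of large norm. It is open whether an efficient rule with a mild start-up can attain (2).

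## A Proofs for Section 4

### Construction of the ridge rule

Take $0\preceq\Lambda\preceq I$ and a matrix $N$. Let $(s,m)$ be centered and jointly Gaussian with $\operatorname{Cov}(m)=\operatorname{Cov}(m,s)=\Lambda$, and put $v=Gs+DNm$. Then
$$\Xi:=\mathbb E\,sv^\top=G+\Lambda N^\top D^\top,\qquad V:=\mathbb E\,vv^\top=G(I-\Lambda)G+(G+DN)\Lambda(G+DN)^\top .$$
Define
$$\hat s(X,y)=\Xi X^\top(XVX^\top+\sigma^2I)^{-1}y,\qquad W_X=X^\top(XVX^\top+\sigma^2I)^{-1}X,$$
and set $S_X=\Xi W_X$ and $\Lambda_X=\Xi W_X\Xi^\top$.

If $y=Xv+\sigma w$, the law of $s$ given $(X,y)$ is $N(\hat s(X,y),I-\Lambda_X)$. Hence $0\preceq\Lambda_X\preceq I$, so $S_X^\top S_X\preceq W_X\preceq X^\top X/\sigma^2$. For deterministic $u$, this gives
$$\mathbb E\|S_Xu\|^2\le\nu^2\|u\|^2. \tag{5}$$

We need constants $\beta,\lambda,\bar\lambda$ such that $\Lambda\preceq\bar\lambda I$ and $\|N\|\le\beta$ imply
$$\mathbb E\Lambda_X\preceq\bar\lambda I,\qquad \mathbb E\|S_XDu\|^2\le\lambda^2\|u\|^2, \tag{6}$$
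and such that
$$1+\lambda\beta^2(1+\lambda\beta)\le\beta,\qquad \beta\lambda<1,\qquad c_*:=1-\frac{2\beta\rho}{1-\beta\lambda}\ge c>0. \tag{7}$$

In case (i), take $(\beta,\lambda,\bar\lambda)=(3/2,1/6,1)$. Then (6) follows from (5), the first inequality in (7) reads $47/32\le3/2$, and $c_*\ge1/3$.

In case (ii), fix $\beta>1$ with $2\beta\rho_0<1$. Take $\sigma$ large enough that $\nu\le1/3$, and set $\bar\lambda=4\nu^2$. Then $\|\Xi\|\le1+4\nu\beta\rho\le2$, so $\mathbb E\Lambda_X\preceq\nu^2\Xi\Xi^\top\preceq\bar\lambda I$. Also $\|S_XD\|\le2\rho\|X\|^2/(\sqrt\alpha\,\sigma)$, so (6) holds with $\lambda=C(\alpha)/\sigma$. For large $\sigma$, (7) follows.

Consider the compact convex set of triples $(\Lambda,A,B)$ with $0\preceq\Lambda\preceq\bar\lambda I$, $I\preceq A\preceq2I$ and $\|B\|\le\beta$. Set $N=A^{-1}B$ and $\Pi=B^\top A^{-1}B$, so that $\|N\|\le\beta$ and $\|\Pi\|\le\beta^2$. We seek a solution of
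$$\Lambda=\mathbb E\Lambda_X,\qquad A=I+D^\top\mathbb E[S_X^\top\Pi S_X]D,\qquad B=G+D^\top\mathbb E[S_X^\top\Pi(I-S_XG)]. \tag{8}$$

The right-hand sides are continuous in the triple. By (6), the first lies between $0$ and $\bar\lambda I$, and the second between $I$ and $(1+\lambda^2\beta^2)I\preceq 2I$. Since $I-S_XG=I-\Lambda_X+S_XDN\Lambda$, Cauchy–Schwarz bounds the norm of the third by $1+\lambda\beta^2(1+\lambda\beta)\le\beta$. Brouwer's theorem therefore gives a solution.

We fix one and set $f_{\rm ridge}=N\hat s$, which has the form (1). If $\Gamma=I$ and $D=bI$, rotational invariance lets us run this argument within multiples of the identity.

### Gaussian approximation of one step

We use Theorem 2.2(1) of Han and Xu (2023), restated in our scaling. Let $\|\Sigma\|,\|\Sigma^{-1}\|\le M'$, $\|\mu_0\|\le M'\sqrt p$ and $y=X\Sigma^{1/2}\mu_0+\sigma w$. With $g\sim N(0,I)$, put
$$\hat\mu=\arg\min_\mu\big\{\|y-X\Sigma^{1/2}\mu\|^2+\sigma^2\|\mu\|^2\big\},\qquad \mu^{\rm seq}=(\Sigma+\tau I)^{-1}(\Sigma\mu_0+\gamma\Sigma^{1/2}g),$$
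where $\tau,\gamma>0$ solve
$$\alpha-\frac{\sigma^2}\tau=\frac1p\operatorname{Tr}[\Sigma(\Sigma+\tau I)^{-1}],\qquad \gamma^2=\frac{\sigma^2+\tau^2\|(\Sigma+\tau I)^{-1}\Sigma^{1/2}\mu_0\|^2/p}{\alpha-\operatorname{Tr}[\Sigma^2(\Sigma+\tau I)^{-2}]/p}.$$
Then, for every 1-Lipschitz $\phi$ and every $\varepsilon\in(0,1/2]$,
$$\mathbb P\Big(\big|\phi(\hat\mu/\sqrt p)-\mathbb E\phi(\mu^{\rm seq}/\sqrt p)\big|\ge\varepsilon\Big)\le C'pe^{-p\varepsilon^4/C'}, \tag{9}$$
where $C'=C'(\alpha,\sigma,M')$.

**Lemma A.1.** Let $\hat s^\circ=\hat s(X,Xv+\sigma w)$. Using additional independent randomness, one can construct $m'$ such that $(s,m')$ has the law of $(s,m)$ and $|\hat s^\circ-m'|\le\eta_p$, where $\eta_p\to0$.

*Proof.* Fix $t\in(0,1)$, and set $\Sigma=V+tI$ and $\mu_0=\Sigma^{-1/2}v$. Then $\Sigma^{-1/2}\hat\mu=X^\top(X\Sigma X^\top+\sigma^2I)^{-1}y$. The resolvent identity gives $|\hat s^\circ-\Xi\Sigma^{-1/2}\hat\mu|\le Ct$.

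With probability $1-o(1)$, we have $\|\mu_0\|\le2\sqrt p$. Condition on such a pair $(s,v)$. By (9) and bounded second moments,
$$\mathbb E\phi(\hat\mu/\sqrt p)-\mathbb E\phi(\mu^{\rm seq}/\sqrt p)\to0,$$
uniformly in $\phi$ and $\mu_0$. Kantorovich–Rubinstein duality gives a conditional coupling with $\mathbb E\|\hat\mu-\mu^{\rm seq}\|=o(\sqrt p)$. For the remaining $(s,v)$, use the independent coupling. In both cases $g$ is conditionally standard Gaussian, so it is independent of $(s,v)$. The fourth moments of both norms are $O(p^2)$, and hence $|\hat\mu-\mu^{\rm seq}|\to0$.

The denominator of $\gamma^2$ is at least $\sigma^2/\tau$, and $\tau\le(\sigma^2+\|\Sigma\|)/\alpha$ does not depend on $v$. The numerator has variance $O(1/p)$. We may thus replace $\gamma$ by $(\mathbb E\gamma^2)^{1/2}$ at cost $o(1)$. Letting $t\to0$ slowly, we obtain $\tilde m$, jointly Gaussian with $s$, such that $|\hat s^\circ-\tilde m|\to0$.

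Finally, draw $m'$ given $(s,\tilde m)$ so that $(s,\tilde m,m')$ is centered Gaussian with the same second moments as $(s,\tilde m,\hat s^\circ)$. Then $|m'-\tilde m|=|\hat s^\circ-\tilde m|$. Moreover, $\operatorname{Cov}(m')=\operatorname{Cov}(m',s)=\mathbb E\Lambda_X=\Lambda$ by (8). ∎

### Proof of Theorem 4.1

**Risk decomposition.** We use a performance-difference argument in the style of Kakade and Langford (2002). Let $h(\theta)=\theta^\top A\theta-2\theta^\top Bs$, so that $h(N\hat s)=\hat s^\top\Pi\hat s-2\hat s^\top\Pi s$.

Fix $(\theta,s)$, and let $y=X(Gs+D\theta)+\sigma w$. Given $X$, the vector $\hat s(X,y)$ equals $S_X(Gs+D\theta)$ plus centered noise that does not depend on $\theta$. Comparing the terms that contain $\theta$ and using (8), we get
$$\|\theta-Gs\|^2+\mathbb E_{X,w}\,h(N\hat s(X,y))=h(\theta)+h_0(s) \tag{10}$$
for a quadratic function $h_0$. Put $r_0=\mathbb Eh_0(s)/p$.

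For an arbitrary rule, write $\hat s_k=\hat s(X_k,y_k)$, $\xi_k=\theta_k-N\hat s_k$ and $x_k=|\xi_k|$. Since $AN=B$,
$$a_k:=\tfrac1p\mathbb E[h(\theta_k)-h(N\hat s_k)]=\tfrac1p\mathbb E\big[\xi_k^\top A\xi_k-2\xi_k^\top B(s-\hat s_k)\big].$$
Summing (10) along the trajectory gives
$$\sum_{k=1}^T|\theta_k-\theta^*|^2=Tr_0+\sum_{k=1}^Ta_k+\tfrac1p\mathbb E\big[h(N\hat s_1)-h(N\hat s_{T+1})\big]. \tag{11}$$
The last term is at most $C(1+|\theta_T|^2)$ in absolute value. For the ridge rule, $a_k=0$ and $|\theta_{k+1}|\le\beta\lambda|\theta_k|+C$. Hence $\mathcal R(f_{\rm ridge})=r_0$.

**A Gaussian reference process.** Draw $m_0$ given $s$ so that $(s,m_0)$ has the law of $(s,m)$. Given $m_{k-1}$, put
$$y_k^\circ=X_k(Gs+DNm_{k-1})+\sigma w_k,$$
and obtain $m_k$ from $\hat s(X_k,y_k^\circ)$ by Lemma A.1. This process is independent of $\omega$. Let $d_k=|\theta_k-Nm_k|$. From
$$\theta_k=\xi_k+N\hat s(X_k,y_k^\circ)+NS_{X_k}D(\theta_{k-1}-Nm_{k-1})$$
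and (6), we obtain
$$d_k\le x_k+\beta\eta_p+\beta\lambda\,d_{k-1},\qquad d_0\le\beta. \tag{12}$$

**Bounding the gain from nonlinearity.** Given $(s,\omega,\theta_{k-1},m_{k-1},X_k)$, the vectors $y_k$ and $y_k^\circ$ are Gaussian with covariance $\sigma^2I$. By data processing, the relative entropy of $(s,\omega,X_k,y_k)$ with respect to $(s,\omega,X_k,y_k^\circ)$ is at most
$$\frac{\mathbb E\|X_kD(\theta_{k-1}-Nm_{k-1})\|^2}{2\sigma^2}\le\frac{p\rho^2d_{k-1}^2}2 .$$
By the chain rule, the same bound holds for the expected relative entropy of the law of $s$ given $(\omega,X_k,y_k)$ with respect to $N(\hat s_k,I-\Lambda_{X_k})$.

Relative entropy with respect to a Gaussian of covariance at most $I$ is at least half the squared distance between the means. This is the Donsker–Varadhan inequality for linear test functions. Therefore
$$\big|\mathbb E[s\mid\omega,X_k,y_k]-\hat s_k\big|\le\rho\,d_{k-1}.$$
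Since $\xi_k$ is a function of $(\omega,X_k,y_k)$,
$$x_k^2-2\beta\rho\,x_kd_{k-1}\ \le\ a_k\ \le\ 2x_k^2+2\beta\rho\,x_kd_{k-1}. \tag{13}$$

**Conclusion.** Let $\bar x^2=T^{-1}\sum_{k\le T}x_k^2$. By (12) and Young's convolution inequality,
$$\Big(\frac1T\sum_{k\le T}d_{k-1}^2\Big)^{1/2}\le\frac{\bar x+\beta(\eta_p+T^{-1/2})}{1-\beta\lambda}.$$
Together with (7), (13) and Cauchy–Schwarz, this gives
$$\frac1T\sum_{k\le T}a_k\ge c_*\bar x^2-\beta\bar x(\eta_p+T^{-1/2})\ge\frac{c_*}2\bar x^2-\frac{\beta^2(\eta_p+T^{-1/2})^2}{2c_*}.$$
As $\mathcal R(f)<\infty$, the sequence $|\theta_T|$ is bounded along a subsequence. Divide (11) by $T$ and pass to the limit along it. ∎

### Proof of Corollary 4.2

By (8), the matrices $N-G$, $\Xi-G$ and $V-\Gamma$ have norm at most $C\|D\|$. So the matrices applied to $y$ by $f_0$ and $f_{\rm ridge}$ differ in norm by at most $C\|D\|(1+\|X\|)^3$.

Under $f_0$, inequality (5) with $\Lambda=0$ gives $|\theta_{k+1}|\le\rho|\theta_k|+C$. Hence $|\theta_k|\le C$ and $x_k\le C\|D\|$. Now (11), (12) and the upper bound in (13) give $\mathcal R(f_0)\le r_0+C\|D\|^2+o(1)$. Theorem 4.1 gives $r_0\le\mathcal R_{\rm all}+o(1)$. ∎

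## B Proof of Theorem 5.1

Put $F=XG/\sigma$ and
$$\Phi(K)=\tfrac1p\log\det K-\Psi(GKG)=-\tfrac1p\mathbb E\log\det(K^{-1}+F^\top F),$$
so that $\mathcal S(z)=\Psi(V(z))+\Phi(K)$. The triple $(I,0,0)$ is feasible, and hence $\mathcal R_{\rm st}\le1$.

**Lemma B.1.** The function $\Phi$ is increasing and concave, and $\mathcal S$ is concave. If $\|D\|_F^2\ge p/M$ and $p$ is large, then $z_0=(I,0,I)$ has $\ell(z_0)\le2$ and $\mathcal S(z_0)\ge c_0>0$. In that case, every admissible $z$ with $\mathcal S(z)\ge-\eta$, where $\eta\ge0$, satisfies $\ell(z)\ge\mathcal R_{\rm st}-2\eta/c_0$.

*Proof.* The matrix $(K^{-1}+F^\top F)^{-1}$ is the minimum over $Z$, in the semidefinite order, of $(I-ZF)K(I-ZF)^\top+ZZ^\top$. It is therefore increasing and concave in $K$, and so is its log-determinant. Also, $\Psi$ is concave and $V(z)$ is affine.

By concavity of the log-determinant,
$$\mathcal S(z_0)=\Psi(\Gamma+DD^\top)-\Psi(\Gamma)\ge\frac1p\,\mathbb E\,\frac{\|XD\|_F^2}{\sigma^2+(1+M^2)\|X\|^2}\ge c_0 .$$
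The last step holds because $\|X\|\le2+\sqrt\alpha$ and $\|XD\|_F^2\ge\alpha p/(2M)$ with probability $1-o(1)$.

Finally, for $t=\eta/(\eta+c_0)$, the point $(1-t)z+tz_0$ is feasible and has cost at most $\ell(z)+2t$. ∎

### Lower bound

The idea is that a learner who can reproduce the deployed model can also subtract its effect from the labels. The resulting estimate of $s$ cannot contain more information than the batch does.

Write $\theta=\theta_k$ and $\theta'=\theta_{k+1}$, and let $(X,y,w)$ belong to round $k+1$. We may assume that $|\theta|<\infty$ and $|\theta'-\theta|^2\le\delta$ for some $\delta\in(0,1]$. Let $\tau=\delta^{1/6}$ and $u=\theta+\tau g$, where $g\sim N(0,I)$ is independent of everything else. Define
$$Q=\mathbb Euu^\top,\quad L=\mathbb Eus^\top,\quad A=L^\top Q^{-1},\quad e=s-Au,\quad K=\mathbb Eee^\top=I-L^\top Q^{-1}L .$$
Since $Q-LL^\top\succeq\tau^2I$, the triple $z=(K,L,Q)$ is admissible. Its cost is $\ell(z)=|\theta-\theta^*|^2+\tau^2$. By the Woodbury identity,
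$$A^\top K^{-1}A=(Q-LL^\top)^{-1}-Q^{-1}\preceq\tau^{-2}I. \tag{14}$$

Let $J=K^{-1}+F^\top F$, write $\|x\|_J^2=x^\top Jx$, and set
$$\mu=J^{-1}\big[K^{-1}A(\theta+\tau g)+F^\top(y-XD\theta)/\sigma\big].$$
Then $s-\mu=J^{-1}(K^{-1}e-F^\top w)$. Since $e$, $X$ and $w$ are independent, $\mathbb E[\|s-\mu\|_J^2\mid X]=p$.

Let $\mu'$ be the same expression with $\theta'$ in place of $\theta$. It is a function of $(X,y,\omega,g)$. The matrix $J^{-1/2}[K^{-1/2},F^\top]$ has orthonormal rows, so (14) gives
$$\|\mu'-\mu\|_J^2\le\big(\tau^{-2}+M^2\|X\|^2/\sigma^2\big)\|\theta'-\theta\|^2 .$$
Put $a_X=(\mathbb E[\|\mu'-\mu\|_J^2\mid X]/p)^{1/2}$. By Cauchy–Schwarz, $\mathbb Ea_X\le C\sqrt\delta/\tau=C\delta^{1/3}$. Moreover, $\mathbb E[\|s-\mu'\|_J^2\mid X]\le p(1+a_X)^2$.

Gaussians maximize entropy under a second-moment constraint. Applying this to $s-\mu'$ given $X$ yields
$$\tfrac2pI(s;X,y,\omega,g)\ge\tfrac1p\mathbb E\log\det J-2\,\mathbb E\log(1+a_X)\ge-\Phi(K)-C\delta^{1/3}.$$
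On the other hand, the second-moment matrix of $\theta^*+D\theta$ is at most $V(z)$. Writing $\mathsf h$ for differential entropy, the same principle gives
$$I(s;X,y,\omega,g)=I(s;y\mid X,\omega,g)\le\mathsf h(y\mid X)-\mathsf h(\sigma w)\le\tfrac p2\Psi(V(z)). \tag{15}$$
Thus $\mathcal S(z)\ge-C\delta^{1/3}$, and Lemma B.1 proves (i). ∎

**Remark B.2.** If $D=0$, concavity of $\Phi$ and Jensen's inequality give
$$\mathcal S(z)=\Phi(K)-\Phi(I)\le-\tfrac1p\operatorname{Tr}\big[\mathbb E(I+F^\top F)^{-1}(I-K)\big]\le-\frac{\operatorname{Tr}(I-K)}{p(1+\nu^2)}.$$
Since $\ell(z)\ge\operatorname{Tr}(GKG)/p$, churn $\delta$ forces risk at least $\operatorname{Tr}\Gamma/p-C\delta^{1/3}$.

### Upper bound

In this part, constants may also depend on $\delta$.

**Step 1: a strictly feasible point with bounded covariance.** Mix a nearly optimal feasible point with $z_0$, giving $z_0$ weight $\delta/16$. The result has $\ell\le\mathcal R_{\rm st}+\delta/4\le2$ and $\mathcal S\ge2\eta$, where $\eta=c_0\delta/32$. In particular, $\operatorname{Tr}Q\le6p$.

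For $t\in(0,1)$, replace $u$ by its projection onto the eigenvectors of $Q$ with eigenvalue at most $6/t$. This removes at most $tp$ dimensions, leaves $K$ unchanged, and raises $\ell$ by at most $t$. It changes a factor $Z$ of $V=ZZ^\top$ by a matrix of rank at most $tp$. By interlacing of singular values, $\log\det(I+XVX^\top/\sigma^2)$ loses at most its $\lfloor tp\rfloor$ largest terms. Since $\mathbb E\|XZ\|_F^2\le Cp$, Jensen's inequality bounds the loss in $\Psi$ by $t\log(1+C/t)$.

For a small constant $t$, we thus obtain an admissible point with
$$\ell\le\mathcal R_{\rm st}+\delta/3,\qquad\mathcal S\ge\eta,\qquad\|Q\|\le6/t .$$

**Step 2: the list of centers.** For this point, let $\zeta=Gm+Du$ and $y=X(\zeta+Ge)+\sigma w$. Recall that the information density of a pair is the logarithm of the density of its joint law with respect to the product of its marginals.

Let $i_0$ be the information density of $(m,s)$. Its mean is $I_0=-\frac12\log\det K$. Let $i_X$ be that of $(\zeta,y)$ given $X$, with conditional mean $I_X$. Then $\mathbb EI_X-I_0=p\mathcal S/2\ge\eta p/2$.

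In canonical coordinates, each centered information density has the form $\sum_{i\le p}\varrho_i(g_i^2-g_i'^2)/2$, with $0\le\varrho_i\le1$ and independent standard Gaussians $g_i,g_i'$. Also, the gradient in $X$ of $\log\det(I+XVX^\top/\sigma^2)$ has Frobenius norm at most $\sqrt{\operatorname{Tr}V}/\sigma$, so $I_X$ is $C$-Lipschitz in $\sqrt pX$. Bernstein's inequality and Gaussian concentration give, for large $p$,
$$\mathbb P(i_0>a)+\mathbb P(i_X\le a')\le e^{-cp},\qquad a=I_0+\tfrac{\eta p}8,\quad a'=I_0+\tfrac{3\eta p}8 .$$

Draw $\mathcal J=\lceil e^{I_0+\eta p/4}\rceil$ independent pairs $(m_j,u_j)\sim N(0,\Omega)$. In an auxiliary experiment, choose $j_*$ uniformly, set $s=m_{j_*}+e$, and deploy $u_{j_*}$. Two standard bounds apply on average over the list.

- By soft covering (Cuff, 2013), the total variation distance between the law of $s$ given the list and $N(0,I)$ is at most $\mathbb P(i_0>a)+\frac12(e^a/\mathcal J)^{1/2}$.
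- Rule (3), with ties broken by index, is the maximum-likelihood decoder of $j_*$. By the random coding bound (Shannon, 1957), its error probability is at most $\mathbb P(i_X\le a')+\mathcal Je^{-a'}$.

Both bounds are exponentially small in $p$. Furthermore, $\|u_{j_*}-Gs\|^2/p$ concentrates at $\ell$, because $\|Q\|$ is bounded.

Let $\operatorname{err}_j(\theta)$ be the probability that (3) does not return $j$ on the batch $(X,X(\theta+Du_j)+\sigma w)$. Markov's inequality and the total variation bound give a deterministic list and a constant $c_1>0$ with the following property. With probability $1-o(1)$ under the true prior, $\|\theta^*\|\le2\sqrt p$ and some $j$ satisfies
$$\operatorname{err}_j(\theta^*)\le e^{-c_1p},\qquad\|u_j-\theta^*\|^2\le(\mathcal R_{\rm st}+\delta/2)p .$$
Call such a $\theta^*$ *good*. Delete all pairs with $\|u_j\|>4\sqrt p$. This keeps the indices just found and does not increase their error probabilities.

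**Step 3: choosing a center from an estimate.** Suppose $\|\theta-\theta'\|\le\varepsilon\sqrt p$ with $\varepsilon\le\sigma/2$. Cauchy–Schwarz applied to the likelihood ratio of the two batches gives
$$\operatorname{err}_j(\theta')^2\le\operatorname{err}_j(\theta)\,\mathbb Ee^{\|X(\theta-\theta')\|^2/\sigma^2}\le\operatorname{err}_j(\theta)\,(1-2\varepsilon^2/\sigma^2)^{-n/2}. \tag{16}$$
For a vector $x$, let $j(x)$ minimize $\|u_j-x\|$ among the indices with $\operatorname{err}_j(x)\le e^{-c_1p/4}$. If there is no such index, choose arbitrarily.

Fix a small constant $\varepsilon$, and suppose that $\theta^*$ is good and $\|x-\theta^*\|\le\varepsilon\sqrt p$. By (16), the index from Step 2 is a candidate for $j(x)$. A second use of (16) and the triangle inequality then give
$$\operatorname{err}_{j(x)}(\theta^*)\le e^{-c_1p/16},\qquad\|u_{j(x)}-\theta^*\|^2\le(\mathcal R_{\rm st}+3\delta/4)p. \tag{17}$$

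**Step 4: computing the estimate without storage.** Condition on a good $\theta^*$. Over $T_0$ rounds, consider the increments
$$\frac1{\alpha T_0}X_l^\top(X_l\theta^*+\sigma w_l).$$
By the standard bounds on singular values of Gaussian matrices, with probability $1-o(1)$ each has norm at most $C\sqrt p/T_0$, and their sum is within $C\sqrt{p/T_0}$ of $\theta^*$. Choose $T_0$ so that this distance is at most $\varepsilon\sqrt p/2$.

Let $\mathcal N\ni0$ be a net of the ball of radius $(C+1)\sqrt p$, with mesh $\varepsilon\sqrt p/(2T_0)$ and size $e^{O(p)}$. A *state* is a pair $(i,x)$ with $0\le i<T_0$ and $x\in\mathcal N$. We encode states in deployed models.

At least $p/(2M^3)$ singular values of $D$ are at least $(2M)^{-1/2}$. A volume argument in the corresponding subspace shows that, for every $R_1$, there are $R_2\ge4$ and models $\varphi(i,x)$ of norm at most $R_2\sqrt p$ such that the points of $\mathcal P=\{0\}\cup\{D\varphi(i,x)\}$ are $R_1\sqrt p$-separated.

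The retraining map acts as follows.

1. With probability $\pi$, using a fresh coin, it *restarts*: it outputs $\varphi(0,0)$.
2. Otherwise, it finds the point $v\in\mathcal P$ that minimizes $\|y-Xv\|$.
3. If $v=0$, it outputs the model selected by (3).
4. If $v=D\varphi(i,x)$, it rounds $x+X^\top(y-Xv)/(\alpha T_0)$ to the nearest $x'\in\mathcal N$. It outputs $\varphi(i+1,x')$ if $i+1<T_0$, and $u_{j(x')}$ otherwise.

Call $v$ *correct* if it equals $D\varphi(i,x)$ when $\varphi(i,x)$ is deployed, or $0$ when some $u_j$ is deployed. The correct point satisfies $\|y-Xv\|\le C_1\sqrt p$ with probability $1-o(1)$, where $C_1$ does not depend on $R_1$. On this event, another point $v'$ can be selected only if $\|X(v-v')\|\le2C_1\sqrt p$. By the lower tail of $\chi^2_n$, this has probability at most $(C/R_1)^n$. For a large constant $R_1$, a union bound over $\mathcal P$ shows that the correct point is selected with probability $1-o(1)$.

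So, with probability $1-o(1)$, the $T_0$ uninterrupted rounds after a restart add up the increments with total rounding error at most $\varepsilon\sqrt p/2$. They end at a model satisfying (17). For any fixed $T_1$, the next $T_1+1$ uninterrupted rounds return this same model with probability $1-o(1)$.

**Step 5: all late rounds.** Let $k>T_0+T_1$. With probability at least $1-(T_0+1)\pi-(1-\pi)^{T_1}$, the last restart up to round $k+1$ lies in $(k-T_0-T_1,\,k-T_0]$. The coins are independent of the data. Hence, outside an event of probability at most
$$(T_0+1)\pi+(1-\pi)^{T_1}+o(1),$$
uniformly in $k$, we have $\theta_{k+1}=\theta_k$ and this model satisfies (17).

All outputs have norm at most $R_2\sqrt p$. By Cauchy–Schwarz, an event of probability $\epsilon$ contributes at most $CR_2^2\sqrt\epsilon$ to the risk and to the churn. Since $T_0$ and $R_2$ are already fixed, we can choose $\pi$ small, then $T_1$ large, and then $p$ large. This proves (ii). ∎

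## C Proofs of Theorem 5.2 and Corollary 5.3

Put $\psi_p(x)=\Psi(x\sigma^2I)$. By the Marchenko–Pastur theorem, $\psi_p\to\psi$ uniformly on compact sets. We can write $\psi(x)=\mathbb E\log(1+xZ)$ for a random variable $Z\ge0$ of mean $\alpha$. Hence
$$\psi(x)\le\log(1+\alpha x),\qquad\psi'(0)=\alpha,\qquad\psi(tx)\ge\psi(x)+\log t\quad(0<t\le1). \tag{18}$$

**The limit of $\mathcal R_{\rm st}$.** Program (2) is convex and invariant under orthogonal conjugation. Averaging reduces it to $(K,L,Q)=(\Delta I,lI,qI)$, where $l^2\le q(1-\Delta)$. The cost is $1-2l+q$, and the constraint is
$$\log(1/\Delta)\le\psi_p\big((1+2bl+b^2q)/\sigma^2\big)-\psi_p(\Delta/\sigma^2).$$
Feasible points of cost at most $1$ have $q\le4$ and $\Delta$ bounded away from zero. Their limit points are thus feasible with $\psi$ in place of $\psi_p$. Conversely, a point feasible for $\psi$ has $\mathcal S\ge-o(1)$, and Lemma B.1 applies. So the values converge.

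If $l\ne0$, we may increase $\Delta$ to $1-l^2/q$, since $\Phi$ is increasing. With $\gamma=q/l$, we then have $l=\gamma(1-\Delta)$ and $q=\gamma^2(1-\Delta)$, which gives the formulas for $r$ and $P$. If $l=0$, the cost is at least $1$, the value at $\Delta=1$. Hence $\mathcal R_{\rm st}\to R^+$. Theorem 5.1(ii) now gives $\mathcal R_{\rm all}\le R^++o(1)$.

**Lower bound for all rules.** For a rule of finite risk, put $l_k=\mathbb E\langle\theta_k,s\rangle/p$ and $q_k=|\theta_k|^2$. Let $\Delta_k=\min_{a\in\mathbb R}|s-a\theta_k|^2$, so that $l_k^2=q_k(1-\Delta_k)$. The Gaussian entropy bound and the argument of (15) give
$$\log\frac1{\Delta_{k+1}}\le\frac2pI(s;\theta_{k+1})\le\psi_p\Big(\frac{1+2bl_k+b^2q_k}{\sigma^2}\Big).$$
Here we used $\Psi(V)\le\Psi(I\operatorname{Tr}V/p)$, which follows from concavity and rotational invariance.

Let bars denote averages over $1\le k\le T$. Jensen's inequality and Cauchy–Schwarz give
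$$\log(1/\bar\Delta)\le\psi_p\big((1+2b\bar l+b^2\bar q+1/T)/\sigma^2\big),\qquad\bar l^{\,2}\le\bar q(1-\bar\Delta).$$
The average risk is $1-2\bar l+\bar q$. For nearly optimal rules, take subsequential limits as $T\to\infty$ and then as $p\to\infty$. Reparametrizing as above gives $\liminf\mathcal R_{\rm all}\ge R^-$.

**Comparing $R^+$ and $R^-$.** Let $(\Delta,\gamma)$ be feasible for $R^-$, with $u=(1+\nu^2)r\le1/4$. Put $t=1+4u\le2$ and $\Delta'=t\Delta\le1/2$. The point $(\Delta',\gamma)$ has $r'\le tr$ and $P'\ge(1-\Delta')P$. By (18),
$$\psi(P'/\sigma^2)-\psi(\Delta'/\sigma^2)+\log\Delta'\ge\log\frac{t(1-t\Delta)}{1+\nu^2t\Delta}\ge0,$$
where the last step uses $t^2\Delta+\nu^2t\Delta\le4u=t-1$. So $(\Delta',\gamma)$ is feasible for $R^+$. Let $r\downarrow R^-$.

**Linear rules.** Given the designs and the seed, $\theta_k$ equals $Zs$ plus noise independent of $s$, where $Z$ has rank at most $n$. The risk is therefore at least $\mathbb E\|I-Z\|_F^2/p\ge1-\alpha$.

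For the second bound in (4), condition on the seed. Define $\mathcal E(Y)=1-\min_A|s-AY|^2$, where $A$ ranges over deterministic matrices. Let $v=s+b\theta_k$, $\Xi=\mathbb Esv^\top$ and $V=\mathbb Evv^\top$, and define $W_X$ as in Appendix A. For every vector $a$,
$$a^\top W_Xa=\min_d\big\{\|X(a-V^{1/2}d)\|^2/\sigma^2+\|d\|^2\big\}.$$
Moving the expectation inside the minimum gives $\mathbb EW_X\preceq(V+\nu^{-2}I)^{-1}$.

Let $g\sim N(0,I)$ be independent of everything else. Since $\theta_{k+1}$ is linear in the labels,
$$\mathcal E(\theta_{k+1})\le\tfrac1p\mathbb E\operatorname{Tr}(\Xi W_X\Xi^\top)\le\mathcal E(\nu v+g)\le\mathcal E(\rho\theta_k+g)+2\nu+\nu^2. \tag{19}$$
For the last step, note that $\nu v+g=\nu s+\rho\theta_k+g$ has second-moment matrix at least $I$. Its optimal $A$ thus has norm at most $1$. Dropping $\nu s$ increases the root mean squared error, which is at most $1$, by at most $\nu$.

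Work in an eigenbasis of $\mathbb E\theta_k\theta_k^\top$, with eigenvalues $\kappa_i$. Write $\|\mathbb E[\theta_{k,i}s]\|^2=\kappa_io_i^2$ with $o_i\in[0,1]$, taking $o_i=0$ if $\kappa_i=0$. Then
$$\mathcal E(\theta_k)-\mathcal E(\rho\theta_k+g)=\frac1p\sum_i\frac{o_i^2}{1+\rho^2\kappa_i},$$
while
$$1-|\theta_k-s|^2\le\frac1p\sum_i(2\sqrt{\kappa_i}\,o_i-\kappa_i)\le\frac1p\sum_{i:\,\kappa_i\le4}o_i^2 .$$
Combining these with (19), we get
$$1-|\theta_k-s|^2\le(1+4\rho^2)\big(\mathcal E(\theta_k)-\mathcal E(\theta_{k+1})+2\nu+\nu^2\big).$$
The differences telescope, and $0\le\mathcal E\le1$. Averaging over $k$ and over the seed proves (4). ∎

**Proof of Corollary 5.3.**

(a) With $\gamma=1$, any fixed $\Delta$ is feasible for $R^-$ once $b$ is large. So $R^-\to0$, and $R^+\sim R^-$ by Theorem 5.2. Nearly optimal points have $\Delta\to0$ and $\gamma\to1$, hence $P\sim b^2$. By (18), $R^-\ge(1-o(1))e^{-\psi(b^2/\sigma^2)}$.

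Conversely, for any $\epsilon>0$, the point with $\gamma=1$ and $\Delta=(1+\epsilon)e^{-\psi(b^2/\sigma^2)}$ is feasible for large $b$. Finally, $m_x\to1-\alpha$ as $x\to\infty$, so
$$\psi(x)=\alpha\log x-(1-\alpha)\log(1-\alpha)-\alpha+o(1).$$

(b) Take $\gamma=1$ and $\Delta=(1+b)^{-\alpha/(1-\alpha)}\le1/2$. Then $P\ge(1+(1+b)^2)/2>1+b$. By the expansion of $\psi$ above, as $\sigma\to0$,
$$\psi(P/\sigma^2)-\psi(\Delta/\sigma^2)+\log\Delta\to\alpha\log P+(1-\alpha)\log\Delta=\alpha\log\frac P{1+b}>0 .$$
Hence $R^+\le\Delta$ for small $\sigma$. Comparing with $\mathcal R_{\rm lin}\ge1-\alpha$ as $\alpha\uparrow1$ gives the unbounded ratio.

(c) The claim about $\mathcal R_{\rm lin}$ follows from (4), since the zero rule has risk $1$.

Put $q=\gamma^2(1-\Delta)$. Then $r\ge1+q-2\sqrt{q(1-\Delta)}$, with equality for $\gamma\ge0$, and $r\le1$ forces $q\le4$. Uniformly on this range, $P/\sigma^2\to\rho^2q/\alpha$ and $\psi(\Delta/\sigma^2)\to0$. Both constraints therefore tend to
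$$\log(1/\Delta)\le\psi(\rho^2q/\alpha).$$
Limits of feasible points satisfy this inequality. Conversely, every point that satisfies it strictly is eventually feasible, and $\Delta=1$ is always feasible. So $R^-$ and $R^+$ both converge to the stated minimum.

By (18), the minimized expression is at least $1+(1-2\rho)q$, and it equals $1+(1-2\rho)q+o(q)$ as $q\to0$. Its minimum is therefore below $1$ exactly when $\rho>1/2$. ∎
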